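# A Conservation Law for Probabilistic QoS in Multi-Infrastructure-Sharing Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which per-frame service guarantees $K$ infrastructure providers can offer when the scheduler reacts to acknowledgments. Links are independent Bernoulli channels with known success probabilities of at least $r$, and a client may use any number of providers at once. We prove an exact conservation law, given by a sum over spanning trees, that bounds every causal policy. A polynomial-time policy attains this bound up to an error $\eta$ in a frame that is longer by
$$2\tau+O\big(\kappa K^2r^{-1}\log\tfrac{2K\kappa\tau}{r\eta}\big)$$
slots. Here $\tau$ is the longest mean service time of an indivisible job, and $\kappa\le 1/r$ in fully connected networks ($\kappa\le r^{1-K}$ in general). This extension depends on neither the frame length $T$ nor the number of clients.

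For single-packet jobs and fixed $K$ and $r$, the gap to the optimal timely throughput thus falls from order $\sqrt T$ to a constant. Every feasible service-level agreement with reliabilities below one is also met exactly, with stable queues and near-optimal utility, after an extension of $4\tau$ plus a term that is logarithmic for fixed $K$ and $r$. Deterministic polynomial-time policies cannot in general avoid a term proportional to $\tau$ unless P = NP.

## 1 Introduction

Next generation networks let a client draw service from several Infrastructure Providers (InPs) whose links differ in quality. Applications such as video streaming need a given amount of service by a deadline, with a given probability. Nguyen and Modiano [1] capture this with a chance constraint in every frame of $T$ slots. Their policies fix independent link activation probabilities before the frame starts. They optimize within that class up to a relative error $O(1/\sqrt T)$, which corresponds to order $\sqrt T$ slots.

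In this paper, we ask which guarantees can be offered by *any* causal policy, and whether an efficient policy can offer them. Feedback matters here. If one InP suffers a run of errors while another finishes early, the second can take over packets from the first. The scheduler must anticipate this and leave suitable packets for last. The dynamic program for this task has exponentially many states.

For one access point and single-packet jobs, Hou, Borkar and Kumar [2] characterized the feasible guarantees through a work conservation law. Closest to our work is that of Lashgari and Avestimehr [3], who observed that the polymatroid structure behind this law disappears with two access points. They approximate the timely throughput by a deterministic assignment problem, with a gap of order $K\sqrt T$. Du and de Veciana [4] treat indivisible jobs, chiefly on identical servers, and lose about one job length. Deng et al. [5] describe single-access-point regions through a Markov decision process. Approximation schemes for adaptive stochastic knapsack enlarge the capacity by a constant fraction [6]. To our knowledge, no tractable bound or efficient policy was known to be accurate to $o(\sqrt T)$ slots for general heterogeneous InPs.

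Our contributions hold for Bernoulli links with per-slot acknowledgments and no per-client transmission limit.

- **A conservation law (Theorem 1).** We construct an explicit probability distribution on the spanning-tree bases of the fluid linear program. The expected loss of every policy equals a closed-form quantity plus the expected reduced costs of its actions. The identity is exact for every network and frame length.
- **A matching policy (Theorem 2).** A policy that solves $O(\log T)$ linear programs attains the bound after the extension stated in the abstract. No non-degeneracy assumption is needed. For fixed $K$ and $r$, this gives a constant gap in timely throughput. It also gives, up to a fixed error and a constant extension, the optimal probability of serving all clients, whatever their demands.
- **Service-level agreements (Theorem 3).** Any agreement with reliabilities below one that some causal policy can meet is met exactly by an efficient policy, after an extension of $4\tau$ plus a term that is logarithmic for fixed $K$ and $r$. The extension is small when each individual guarantee takes a small part of the frame. It is linear in $T$ when one guarantee takes a constant fraction, as in the asymptotics of [1]. Proposition 2 shows that dependence on $\tau$ is a real computational obstacle.

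Several of our tools have precedents. Dütting, Feldman and Molina [7] prove a duality between Poisson matching and scheduling with exponential job sizes, and pass to fixed counts by comparing coefficients. When all links are perfect, our identity (9) for the weighted loss is the vertex-weighted case of their duality. What we add is that, for unreliable heterogeneous links, the coefficients form a probability distribution on prices. Constant regret through re-solving is known in revenue management [8, 9], where the randomness does not depend on the decisions. Holding work in reserve between reviews is in the spirit of Harrison [10]. We also use the rounding of [11] and the drift-plus-penalty method [12].

Section 2 gives the model and Section 3 the conservation law. Section 4 develops the policy, Section 5 states its guarantees, and Section 6 applies them. Section 7 concludes, and the Appendix contains the remaining proofs.

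## 2 Preliminaries

### 2.1 Notations

We write $[K]=\{1,\dots,K\}$ and $x^+=\max\{x,0\}$. The all-ones vector is $\mathbf 1$ and the $k$-th unit vector is $e_k$. For a set $D$, let $w(D)=\sum_{j\in D}w_j$. In our statements, $O(\cdot)$ hides absolute constants only. Running times count arithmetic operations and calls to a linear programming solver.

### 2.2 System Model

**Network.** There are $K$ InPs and $F$ flows, where a flow is a pair of a client and a job type in [1]. A frame has $T$ slots. In each slot, each InP $k$ activates at most one flow $f$. The activation succeeds with known probability $r_{kf}\in\{0\}\cup[r,1]$, where $r>0$, independently of everything else. A *link* is a pair with $r_{kf}>0$, and every flow has one. The number of successes of flow $f$ in a frame is $\mu_f$.

**Policies.** A *causal* policy may randomize and may use the outcomes of all earlier slots. The policies of [1] are causal. We do not impose the per-client transmission limit of [1]. Our outer bound remains valid under such a limit, but our policy need not respect it.

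**Jobs.** Within a frame we organize the traffic into jobs. Job $i$ has $m_i\ge1$ packets, a weight $w_i\in[0,1]$ per packet, and success probabilities $r_{ki}$ as above. A packet $j$ inherits $w_j$ and $r_{kj}$ from its job, and its *load* at InP $k$ is $1/r_{kj}$. Let $J_0$ be the set of all packets. A job is *complete* when all its packets are delivered.

A *state* $(n,J)$ lists the slots $n_k$ left to each InP and the undelivered packets $J$. A *sequential* policy repeatedly picks an InP with a slot left and either idles it or attempts one packet, until $n=0$. Every causal policy can be viewed as a sequential one started at $(T\mathbf 1,J_0)$. To do so, process the InPs of a slot one at a time, and count an attempt on an already delivered packet as idling. An activation of a flow is an attempt on its first undelivered packet.

**Parameters.** Let $\tau_{ki}=m_i/r_{ki}$, which is infinite when there is no link. Let $\tau\ge1$ be the largest finite $\tau_{ki}$. Let $\beta\le 1/r$ be the largest ratio $r_{ki}/r_{li}$ between two links of one job. Put
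$$\kappa=\beta\ \text{ if all } r_{ki}>0,\qquad \kappa=\beta^{K-1}\ \text{ otherwise.}$$
The example network of [1] has $\kappa=9/8$.

**Losses.** We measure a set $D$ of lost packets in either of two ways:

- **(L1)** $g(D)=w(D)$.
- **(L2)** All weights equal 1, and $g(D)=\mathbb 1\{|D|>d\}$ for an integer $d\ge 0$.

In both cases $g(D)$ is a nondecreasing function of $w(D)$, and
$$g(D)-g(D\setminus j)=h(D)\,w_j\qquad\text{for all } j\in D, \tag{1}$$
where $h\equiv1$ for (L1) and $h(D)=\mathbb 1\{|D|=d+1\}$ for (L2).

### 2.3 System Requirements

A service-level agreement (SLA) gives each flow an integer demand $1\le m_f\le KT$, a reliability $q_f\in[0,1)$ and an arrival rate $\lambda_f$. A flow without a guarantee has $q_f=0$ and $m_f=1$. Let $q_{\max}=\max_f q_f$. From frame to frame, the queues evolve as $Q_f\leftarrow(Q_f+A_f-\mu_f)^+$, with bounded i.i.d. arrivals $A_f$ of mean $\lambda_f$.

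As in [1], a policy is *feasible* if $\mathbb E\,Q_f(s)=o(s)$ over frames $s$ and if, in every frame and conditionally on the earlier frames,
$$\mathbb P(\mu_f\ge m_f)\ge q_f\qquad\text{for all } f.$$
Its *utility* is the limit inferior of the time average of $\mathbb E\,\varphi(\bar\mu(s))$, where $\bar\mu(s)$ is the conditional mean service vector of frame $s$. We assume that $\varphi$ is concave, continuous and nondecreasing on $\mathbb R_+^F$, with values in $[0,1]$ on $[0,KT]^F$.

## 3 A Conservation Law for Infrastructure Sharing

### 3.1 The Fluid Program and Its Trees

For packets $J$, capacities $c\ge0$ and packet sizes $x\ge0$, the program $\mathrm{LP}(J,c,x)$ is
$$\min\sum_{j\in J}w_j\sigma_j\quad\text{s.t.}\quad \sum_j a_{kj}+u_k=c_k,\quad \sum_k r_{kj}a_{kj}+\sigma_j=x_j,\quad a,u,\sigma\ge0 .$$
There is one variable $a_{kj}$ per link, $u_k$ is idle time, and $\sigma_j$ is unserved demand. We write $\mathrm{LP}(J,c)$ when $x=\mathbf 1$.

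Form a graph on the InPs, the packets and a root. The variable $a_{kj}$ is the edge $\{k,j\}$, while $u_k$ and $\sigma_j$ join $k$ and $j$ to the root. A spanning tree $B$ determines *prices* $(z,y)$ through
$$z_k=r_{kj}y_j\ \text{ if } a_{kj}\in B,\qquad z_k=0\ \text{ if } u_k\in B,\qquad y_j=w_j\ \text{ if } \sigma_j\in B .$$
Let $\mathrm{cone}(B)$ be the set of right-hand sides $(c,x)$ for which the basic solution of $B$ is nonnegative. The following lemma, proved in Appendix A.1, specializes the basis decomposition theorem [13].

**Lemma 1.** *There is a perturbation of the cost vector, the same for all $J\subseteq J_0$, whose set $\mathcal B(J)$ of dual feasible bases has these properties.*

1. *Each $B\in\mathcal B(J)$ is a spanning tree with $0\le z_k\le1$, $0\le y_j\le w_j$ and $z_k\ge r_{kj}y_j$ for all $k,j$.*
2. *The cones of these trees cover the nonnegative orthant. On $\mathrm{cone}(B)$, the basic solution of $B$ is the unique optimum for the perturbed cost.*

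Fix such a perturbation. In a tree $B$, let $C_k(B)$ be the packets that are children of InP $k$, and let $D(B)$ be the packets that are children of the root. We read $B$ as an outcome of the frame. InP $k$ delivers $C_k(B)$ and then runs out of time on its parent packet, or idles if its parent is the root. The packets of $D(B)$ are lost.

### 3.2 The Conservation Law

Let $G_{kj}\ge1$ be independent geometric variables with parameters $r_{kj}$, and put $H_k=\sum_{j\in C_k(B)}G_{kj}$. Put $G_k=G_{kj}$ if the parent of $k$ is packet $j$, and $G_k=\infty$ if it is the root. Define
$$p_k(n_k,B)=\mathbb P(H_k\le n_k<H_k+G_k),\qquad \pi_{n,J}(B)=\prod_{k}p_k(n_k,B),$$
$$L(n,J)=\sum_{B\in\mathcal B(J)}\pi_{n,J}(B)\,g(D(B)). \tag{2}$$
We write $\mathbb E_{n,J}$ for the sum over $\mathcal B(J)$ weighted by $\pi_{n,J}$.

**Theorem 1.** *Let $g$ be of type (L1) or (L2). For every state, $\pi_{n,J}$ is a probability distribution. Moreover $L(0,J)=g(J)$, and*
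$$L(n,J)-L(n+e_k,J)=\mathbb E_{n,J}[h(D)z_k],\qquad L(n,J)-L(n,J\setminus j)=\mathbb E_{n,J}[h(D)y_j]. \tag{3}$$
*Hence, if InP $k$ attempts packet $j$ in state $(n,J)$, the expected increase of $L$ is the* waste
$$\mathbb E_{n-e_k,J}\big[h(D)(z_k-r_{kj}y_j)\big]\in[0,1], \tag{4}$$
*and the same holds for idling with the term $r_{kj}y_j$ omitted. If any sequential policy started at $(n,J)$ ends with undelivered set $J_{\rm end}$, then*
$$\mathbb E\,g(J_{\rm end})=L(n,J)+\mathbb E[\text{total waste}]\ \ge\ L(n,J).$$

The proof is in Appendix A.2. For $K=1$, the trees correspond to the prefixes of an ordering of the positive-weight packets by decreasing $w_jr_{1j}$. Then $L$ is the loss of that priority rule, so the bound is exact in the setting of [2].

## 4 Efficient Algorithm for Adaptive Infrastructure Sharing

### 4.1 Inability of Fluid Bounds and Static Policies to Close the Gap

The earlier approaches already fall short in a symmetric network. The proof is in Appendix E.

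**Proposition 1.** *Take two InPs and $T$ single-packet flows of weight 1, with all success probabilities $1/2$. The fluid program has loss $0$, while the optimal expected loss is $(1+o(1))\sqrt{T/(4\pi)}$. Every policy that partitions the packets among the InPs in advance loses at least $(1-o(1))\sqrt{T/(2\pi)}$. Every policy of the class of [1] loses at least $T/4$.*

In this network an extra slot delivers at most one packet on average. The two classes therefore need $\Omega(\sqrt T)$ and $\Omega(T)$ extra slots to match the optimum.

### 4.2 The Reserve-and-Re-solve Algorithm

By (4), an action wastes little if its reduced cost vanishes for all likely prices. We look for actions that stay optimal when the capacities are perturbed.

**Definition 1 (Secure plan).** A *plan* gives each InP $k$ a set $S_k$ of packets linked to it and an integer idle allowance $v_k\ge0$, with the sets $S_k$ disjoint. Its *length* at $k$ is the load of $S_k$ plus $v_k$. A solution *contains* the plan if $a_{kj}=1/r_{kj}$ for $j\in S_k$ and $u_k\ge v_k$, for all $k$. The plan is *$R$-secure at $(J,n)$* if, for every $c\ge0$ with $\|c-n\|_\infty\le R$, some optimal solution of $\mathrm{LP}(J,c)$ contains it.

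For a set $I$ of whole jobs, we use the equivalent job-level form of the program. Let $\theta_{ki}$ be the fraction of job $i$ given to InP $k$, let $\theta_{0i}$ be the dropped fraction, and put $\tau_{0i}=w_im_i$:
$$\min\sum_i\tau_{0i}\theta_{0i}\quad\text{s.t.}\quad\sum_{l=0}^K\theta_{li}=1,\quad\sum_i\tau_{ki}\theta_{ki}+u_k=c_k\ \ (k\in[K]),\quad\theta,u\ge0. \tag{5}$$
A job is *fractional* if at least two of its variables are positive.

Given capacities $c^0$ and a radius $R$, put $M=\kappa KR$. The *reserve plan* is built as follows.

1. Take a vertex $(\theta^0,u^0)$ of (5) at $c^0$ that minimizes the loss and, subject to that, maximizes $\sum_ku_k$.
2. For each InP $k$, start from the jobs with $\theta^0_{ki}=1$. For each $l\in\{0,\dots,K\}\setminus\{k\}$ in turn, move jobs into a reserve $E_{kl}$ in increasing order of $\tau_{li}/\tau_{ki}$. Stop when $E_{kl}$ has load at least $M$ at $k$, or when no job is left.
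3. Let $S_k$ consist of the remaining jobs, and let $v_k=\lfloor(u_k^0-M)^+\rfloor$.

Each InP thus holds back the jobs that are cheapest to hand to each other InP, and those that are cheapest to drop. The next lemma is proved in Appendix B.2.

**Lemma 2.** *If $0<R<\min_kc^0_k$, the reserve plan is $R$-secure at $(I,c^0)$. Its length at $k$ exceeds $c^0_k-(K+1)M-2K\tau-1$.*

Fix $\eta\in(0,1]$ and define
$$\Lambda(t)=\ln\frac{100K^2t^3}{r\eta},\qquad\rho(t)=\sqrt{3t\Lambda(t)/r}.$$
Let $t_*$ be the least integer $t$ with
$$t\ge32K\tau\qquad\text{and}\qquad\rho(t)\le\frac{t}{56\kappa K^2}. \tag{6}$$
Since $\rho(t)/t$ decreases for $t\geq 1$, (6) holds for all $t\ge t_*$. Put $\rho_*=\rho(t_*)$ and $\Delta=\lceil\tau+3\rho_*\rceil$.

In the policy below, each InP serves one job at a time until it is complete. A started but incomplete job is *open*. We write $o_k\le\tau$ for the remaining load of the open job of InP $k$, or $0$ if there is none. We write $I$ for the set of unstarted jobs.

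> **Algorithm 1: Reserve-and-Re-solve (RR).** Set $t\leftarrow T$.
>
> *Regular stages.* While $t>t_*$:
> 1. Build the reserve plan for $I$ with $c^0=t\mathbf 1-o$ and $R=3\rho(t)$.
> 2. For $t-\lfloor t/4\rfloor$ slots, InP $k$ serves its open job, then the jobs of $S_k$, and then idles.
> 3. Set $t\leftarrow\lfloor t/4\rfloor$.
>
> *Closing stage.*
> 1. Take an optimal vertex of (5) for $I$ at capacities $(t+\rho_*)\mathbf 1-o$.
> 2. Keep its whole assignments, and give the fractional jobs wholly to distinct linked InPs (Lemma 5).
> 3. For $t+\Delta$ slots, each InP serves its open job and then its assigned jobs.

RR uses $T+\Delta$ slots. The orchestrator intervenes $O(\log T)$ times, and between interventions each InP needs only its own acknowledgments.

## 5 Guarantees for Reserve-and-Re-solve

### 5.1 Optimality within a Frame

We first show that the random tree of Theorem 1 is almost always optimal for a nearby fluid program. The radius does not depend on the number of packets. The proof is in Appendix B.1.

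**Lemma 3.** *Let $t\ge t_*$ and $n\le t\mathbf 1$. Call $B\in\mathcal B(J)$* typical *if there is $c\ge0$ with $\|c-n\|_\infty\le\rho(t)$ such that $B$ is an optimal basis of $\mathrm{LP}(J,c)$ with value $w(D(B))$. Then*
$$\pi_{n,J}(B\text{ is not typical})\le\frac{0.12\,\eta}{Kt^2}.$$

Let $D_{\rm RR}$ consist of *all* packets of the jobs that RR does not complete. RR thus gets no credit for partial jobs.

**Theorem 2.** *For every instance of Section 2.2, every $T$, every $\eta\in(0,1]$ and every loss of type (L1) or (L2),*
$$\mathbb E\,g(D_{\rm RR})\le L(T\mathbf 1,J_0)+\eta,\qquad \Delta\le2\tau+O\Big(\frac{\kappa K^2}{r}\log\frac{2K\kappa\tau}{r\eta}\Big).$$
*In particular, the expected loss of RR in $T+\Delta$ slots exceeds that of any causal policy in $T$ slots by at most $\eta$.*

*Proof sketch.* During a regular stage, with high probability, every action belongs to a secure plan. By complementary slackness its reduced cost is zero for every typical tree, so $L$ is nearly a martingale. The closing stage discards no more weight than any typical tree, and $\Delta$ extra slots suffice to deliver the rest. The full proof is in Appendix C. ∎

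The term proportional to $\tau$ cannot be removed in general, as we show in Appendix E.

**Proposition 2.** *Fix $C\ge1$. Unless P = NP, no deterministic policy running in time polynomial in $K$, $T$ and $|J_0|$ always completes jobs of total weight at least $\mathrm{OPT}-1$ within $T+\tau/16+K^C$ slots. Here $\mathrm{OPT}$ is the optimal completed weight in $T$ slots. This holds even when all $r_{ki}\in\{0,1\}$, so that $\kappa=r=1$.*

### 5.2 Capacity Region, Utility-Optimality and Stability

The *outcome* of a frame is the vector
$$Y=\big((\mathbb 1\{\mu_f\ge m_f\})_f,(\mu_f)_f\big)\in\mathbb R^{2F}.$$
For $\omega=(\omega^1,\omega^2)\ge0$ with $\|\omega\|_1=1$, we create jobs as follows. Flow $f$ gets a *head job* of $m_f$ packets, each of weight $\omega^1_f/m_f+\omega^2_f$. The head job is followed by $KT$ single-packet jobs of weight $\omega^2_f$. Thus $\tau$ is the maximum of $m_f/r_{kf}$ over links. With loss (L1), define
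$$U_\omega(T)=w(J_0)-L(T\mathbf 1,J_0),\qquad \mathcal U(T)=\{v\ge0:\ \omega\cdot v\le U_\omega(T)\text{ for all such }\omega\}.$$

To choose the weights, we run drift-plus-penalty [12] in simulation. Given $\varepsilon\in(0,1]$, put
$$\xi=\frac{1-q_{\max}}{2F},\quad W=5FK^2T^2,\quad V=\frac W\varepsilon,\quad N=\Big\lceil\frac{4V}{\xi^2}\Big\rceil,\quad\eta=\frac1N .$$
Let $\mathcal A=\{q\}\times\prod_f[\lambda_f,KT]$. On $\mathcal A$, the function $\varphi$ is applied to the second block.

> **Algorithm 2.** In every frame, with fresh randomness:
> 1. Set $Z_1=0$ and draw $s^*$ uniformly from $\{1,\dots,N\}$.
> 2. For $s=1,\dots,s^*-1$, let $\nu_s$ maximize $V\varphi(\nu)-Z_s\cdot\nu$ over $\mathcal A$. Simulate RR with $\omega=Z_s/\|Z_s\|_1$ to get an outcome $Y_s$. Set $Z_{s+1}=(Z_s+\nu_s-Y_s)^+$.
> 3. Run RR on the network with $\omega=Z_{s^*}/\|Z_{s^*}\|_1$.
> 4. For $\lceil2\tau\rceil$ more slots, serve a uniformly random flow over one of its links.
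>
> Whenever $Z_s=0$, any fixed $\omega$ is used.

Given a solver for the concave maximization in step 2, the time per frame is polynomial in $F$, $K$, the extended frame length, $1/\varepsilon$ and $1/(1-q_{\max})$.

**Theorem 3.** *Consider an SLA and a utility as in Section 2.3.*

1. *If a causal policy is feasible with frame length $T$ and has utility $\varphi^*$, then there is $(q^*,\mu^*)\in\mathcal U(T)$ with $q^*\ge q$, $\mu^*\ge\lambda$ and $\varphi(\mu^*)\ge\varphi^*$.*
2. *If $(q^*,\mu^*)\in\mathcal U(T)$ with $q^*\ge q$ and $\mu^*\ge\lambda$, then Algorithm 2 is feasible and has utility at least $\varphi(\mu^*)-\varepsilon$. Its frame length is at most*
$$T+4\tau+O\Big(\frac{\kappa K^2}{r}\log\frac{2FKT\kappa}{r\varepsilon(1-q_{\max})}\Big).$$

The proof is in Appendix D. Up to this extension, $\mathcal U(T)$ therefore describes the capacity region over all causal policies. No Slater condition is needed, and neither the reliabilities nor the arrival rates are reduced.

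## 6 Application of the Framework

In both applications every packet is its own job, so $\tau\le1/r$. The first concerns the timely throughput problem of [3] and uses no extra slots.

**Corollary 1.** *For single-packet jobs with weights in $[0,1]$, a polynomial-time policy delivers in $T$ slots an expected weight within*
$$O\big(\kappa K^3r^{-1}\log(2K\kappa/r)\big)$$
*of the best causal policy.*

*Proof.* Take $\eta=1$. If $T\le\Delta$, the optimum is at most $K\Delta$. Otherwise run RR with $T-\Delta$ in place of $T$. By (3), $L((T-\Delta)\mathbf 1,J_0)\le L(T\mathbf 1,J_0)+K\Delta$. Theorems 1 and 2 then bound the gap by $K\Delta+1$. ∎

The second concerns a guarantee given to all flows jointly. It allows demands proportional to $T$, as in [1].

**Corollary 2.** *Suppose some causal policy meets all demands $m_f$ simultaneously within $T$ slots with probability $q$. Then RR meets them with probability at least $q-\eta$ within*
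$$T+O\big(\kappa K^2r^{-1}\log(2K\kappa/(r\eta))\big)$$
*slots.*

*Proof.* Split each demand into single-packet jobs of weight 1. Apply Theorems 1 and 2 with (L2) and $d=0$. ∎

## 7 Conclusion

We proved an exact conservation law for heterogeneous InPs with Bernoulli links. We also gave an efficient policy that attains it, up to any prescribed error, after an additive frame extension. We have not optimized the constants, and $t_*$ is large, so we make no numerical claim for short frames. The best dependence on $K$ and $\kappa$ remains open, as does the extension to per-client transmission limits.

# APPENDIX

## A Properties of the Tree Distribution

### A.1 Proof of Lemma 1

There are finitely many bases over all $J\subseteq J_0$, and reduced costs are linear in the cost vector. Hence a basis that is dual feasible after a small enough perturbation was dual feasible before it.

We make two such perturbations. First, we subtract $\delta\sum_ku_k$ from the objective, for a small $\delta>0$. Then we move the cost vector by a much smaller amount, to a point where no nonbasic reduced cost of any basis is zero. Every $B\in\mathcal B(J)$ is thus dual feasible for both the $\delta$-cost and the original cost.

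For the $\delta$-cost, the dual solution $(z',y')$ of $B$ has $z'_k\ge\delta$, and $z'_k=r_{kj}y'_j$ on the links of $B$. On a cycle of $B$ avoiding the root, the column of $a_{kj}$ would be a multiple of $e_k/z'_k+e_j/y'_j$. The alternating sum of these vectors around the cycle is zero. A cycle through the root and $\ell$ other vertices would give $\ell+1$ columns supported on $\ell$ rows. Both cases contradict linear independence. Since $B$ has $K+|J|$ edges, it is a spanning tree.

Dual feasibility for the original cost says that $z_k\ge0$, $y_j\le w_j$ and $z_k\ge r_{kj}y_j$. The parent edges of $j$ and $k$ then give $y_j\ge0$ and $z_k\le1$.

For every $(c,x)\ge0$ the feasible set is nonempty and bounded, so some basis is both primal and dual feasible for the perturbed cost. Whenever $B\in\mathcal B(J)$ is primal feasible, its basic solution is the unique optimum, because all its nonbasic reduced costs are positive. ∎

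### A.2 Proof of Theorem 1

For bounded $\psi:\mathbb Z_+^K\to\mathbb R$ and $t\in(0,\infty)^K$, define the Poisson transform
$$\mathcal P[\psi](t)=\sum_n\psi(n)\prod_ke^{-t_k}\frac{t_k^{n_k}}{n_k!}.$$
It is injective, by uniqueness of power series. It also satisfies $\partial_{t_k}\mathcal P[\psi]=\mathcal P[\psi(\cdot+e_k)-\psi]$. Let $X=(X_j)_{j\in J}$ have independent exponential entries of mean 1.

**Step 1: the probability of a cone.** Fix $t$ and $B$. Let $\chi_j$ be the basic variable on the edge from packet $j$ to its parent. The variable on the edge from InP $k$ to its parent is then
$$b_k=t_k-\sum_{j\in C_k}\chi_j .$$
The size $x_j$ equals $r_{kj}\chi_j$ for $j\in C_k$, or $\chi_j$ for $j\in D$, plus the terms $r_{lj}b_l$ of the children $l$ of $j$. When the packets are ordered by depth, the affine map $\chi\mapsto x$ is triangular, with determinant $\prod_k\prod_{j\in C_k}r_{kj}$.

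Let $\bar r_k$ be the success probability of the parent link of $k$, or $0$ if the parent is the root. Then
$$\sum_jx_j=\sum_{j\in D}\chi_j+\sum_k\Big(\sum_{j\in C_k}r_{kj}\chi_j+\bar r_kb_k\Big).$$
The event $(t,X)\in\mathrm{cone}(B)$ is $\{\chi\ge0,\ b\ge0\}$. On it, the density of $\chi$ is therefore
$$\prod_{j\in D}e^{-\chi_j}\cdot\prod_k\Big(e^{-\bar r_kb_k}\prod_{j\in C_k}r_{kj}e^{-r_{kj}\chi_j}\Big). \tag{7}$$
Both the density and its domain factorize over the InPs and the packets of $D$.

The factor of InP $k$ integrates to $\mathbb P(H'\le t_k<H'+G')$. Here $H'$ is a sum of independent exponentials of rates $r_{kj}$, $j\in C_k$, and $G'$ is an independent exponential of rate $\bar r_k$ (infinite if $\bar r_k=0$). If attempts occur at the points of a unit-rate Poisson process, a geometric number of attempts with parameter $p$ takes an exponential time of rate $p$. So the integral equals $\sum_{n_k}e^{-t_k}t_k^{n_k}p_k(n_k,B)/n_k!$, and
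$$\mathbb P\big((t,X)\in\mathrm{cone}(B)\big)=\mathcal P[\pi_{\cdot,J}(B)](t). \tag{8}$$

By (7) and $t>0$, all basic variables are almost surely positive on this event. Uniqueness of the optimum then shows that $(t,X)$ almost surely lies in exactly one cone, and in its interior. Summing (8) over $B$ and using injectivity gives $\sum_B\pi_{n,J}(B)=1$.

If $n=0$, only trees with all $C_k$ empty have positive mass. Hence $L(0,J)=g(J)$.

**Step 2: the transform of $L$.** Let $\sigma(t,x)$ be the $\sigma$-part of the unique perturbed optimum, extended by zero outside $J$. It is linear on each of finitely many closed cones that cover the orthant. It is therefore Lipschitz, and $0\le\sigma_j\le x_j$.

Let $\hat g$ be the multilinear polynomial with $\hat g(\mathbf 1_A)=g(A)$ for all $A\subseteq J_0$, and put $\Phi(t,x)=\hat g(\sigma(t,x))$. By (7), given the cone $B$, the variables $\sigma_i$ for $i\in D$ are independent with mean 1, and the others are zero. Multilinearity and (1) give
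$$\mathbb E[\hat g(\sigma)\mid B]=g(D),\qquad\mathbb E[\partial_i\hat g(\sigma)\mid B]=g(D)-g(D\setminus i)=h(D)w_i\quad(i\in D).$$
With (8), the first identity yields
$$\mathbb E\,\Phi(t,X)=\mathcal P[L(\cdot,J)](t). \tag{9}$$
On $\mathrm{cone}(B)$, each $\sigma_i$ has constant partial derivatives, and $\sum_{i\in D}w_i\sigma_i=y\cdot x-z\cdot t$ by duality. The chain rule and the second identity yield
$$\mathbb E[\partial_{t_k}\Phi\mid B]=-h(D)z_k,\qquad\mathbb E[\partial_{x_j}\Phi\mid B]=h(D)y_j. \tag{10}$$

**Step 3: the identities (3).** The difference quotients of $\Phi$ in $t_k$ are bounded by a polynomial in $x$, and $\Phi$ is almost surely differentiable at $(t,X)$. We may thus differentiate (9) under the expectation. By (8) and (10),
$$\mathcal P\big[L(\cdot+e_k,J)-L(\cdot,J)\big]=-\mathcal P\big[\mathbb E_{\cdot,J}[h(D)z_k]\big].$$
Injectivity gives the first identity in (3).

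Next, integration by parts gives $\mathbb E\,\psi(X_j)-\psi(0)=\mathbb E\,\psi'(X_j)$ for every locally Lipschitz $\psi$ with polynomially bounded derivative. Apply this to $\Phi$ as a function of $x_j$. At $x_j=0$ all variables of packet $j$ vanish, and the program becomes the one for $J\setminus j$. By (8), (9) and (10),
$$\mathcal P\big[L(\cdot,J)-L(\cdot,J\setminus j)\big]=\mathcal P\big[\mathbb E_{\cdot,J}[h(D)y_j]\big].$$
This gives the second identity.

**Step 4: policies.** After InP $k$ attempts $j$ in state $(n,J)$, the expected value of $L$ is
$$L(n-e_k,J)-r_{kj}\big(L(n-e_k,J)-L(n-e_k,J\setminus j)\big).$$
By (3), this equals $L(n,J)$ plus the quantity (4), which lies in $[0,1]$ by Lemma 1. For idling, replace $r_{kj}$ by $0$. Summing over all steps and using $L(0,J_{\rm end})=g(J_{\rm end})$ completes the proof. ∎

## B Concentration and Secure Plans

### B.1 Proof of Lemma 3

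The *deviation* of an InP over a sequence of attempts is the load of the packets it delivered minus the number of attempts.

**Lemma 4.** *Suppose an InP makes at most $t$ adaptively chosen attempts, and let $0<\rho\le t$. Its deviation ever reaches $\rho$ in absolute value with probability at most $2e^{-r\rho^2/(3t)}$.*

*Proof.* Freedman's inequality [14] concerns a martingale started at zero with increments at most $b$ and total conditional variance at most $v$. Such a martingale ever reaches $\rho$ with probability at most $\exp(-\rho^2/(2v+2b\rho/3))$. The deviation and its negative satisfy these conditions with $b=1/r$ and $v=t/r$. ∎

We now prove Lemma 3. For a tree $B$, let $\ell_k$ be the load of $C_k(B)$ at $k$. Put $c_k=\ell_k$ if the parent of $k$ is a packet, and $c_k=\max\{\ell_k,n_k\}$ otherwise.

Serve each $C_k$ wholly at $k$, drop $D(B)$, and leave the remaining capacity idle. This solution of $\mathrm{LP}(J,c)$ is feasible and supported on $B$. So $B$ is an optimal basis with value $w(D(B))$, and $B$ is typical unless $|c_k-n_k|>\rho(t)$ for some $k$.

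Fix $k$ and suppose $|c_k-n_k|>\rho(t)$. Let InP $k$ use $n_k$ slots on its children and then on its parent packet, if it has one. On the event defining $p_k(n_k,B)$, it delivers load $\ell_k$. If its parent is a packet, it makes exactly $n_k$ attempts. Otherwise it makes at most $n_k$ attempts, and $\ell_k>n_k+\rho(t)$. In both cases the absolute deviation exceeds $\rho(t)$. By Lemma 4,
$$p_k(n_k,B)\le2e^{-\Lambda(t)}.$$

It remains to sum the other factors, which we do using the normalization in Theorem 1. If $p_k(n_k,B)>0$, then $|C_k|\le t$, so $\mathbb E H_k\le t/r$. Since $p_k(s,B)\ge\mathbb P(H_k=s)$, Markov's inequality gives $\sum_{0\le s\le2t/r}p_k(s,B)\ge1/2$. Hence
$$\sum_{B:\,p_k(n_k,B)>0}\ \prod_{l\ne k}p_l(n_l,B)\le2\sum_{0\le s\le2t/r}\ \sum_Bp_k(s,B)\prod_{l\ne k}p_l(n_l,B)\le\frac{6t}r,$$
because each inner sum equals 1. Summing over $k$, the trees that are not typical have mass at most $12Kte^{-\Lambda(t)}/r=0.12\eta/(Kt^2)$. ∎

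### B.2 Proof of Lemma 2

We first recall the rounding argument of [11].

**Lemma 5.** *At a vertex of (5), the fractional jobs can be matched to distinct InPs linked to them. In particular, there are at most $K$ of them.*

*Proof.* Suppose $s$ fractional jobs are carried by $s'$ InPs in total. They have at least $2s$ positive variables, whose columns are linearly independent and supported on $s+s'$ rows. So $s'\ge s$, and Hall's theorem applies. ∎

**Length.** At InP $k$, the fractional jobs take load at most $K\tau$. Each of the $K$ reserves takes load at most $M+\tau$. Finally, $v_k>u^0_k-M-1$. Subtracting these amounts from $c^0_k$ gives the bound.

**Security.** Fix $c$ with $\|c-c^0\|_\infty\le R$, so that $c>0$. Choose $\delta>0$ so small that, at both $c$ and $c^0$, minimizing the loss minus $\delta\sum_ku_k$ is the same as minimizing the loss and then maximizing the idle time.

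For this objective, let $(\theta,u)$ be an optimum at $c$ that is closest to $(\theta^0,u^0)$ in $\ell_1$ distance. Let $z$ and $z^0$ be optimal dual prices of the InPs at $c$ and $c^0$. All their entries are at least $\delta$. For $k,l\in[K]$, complementary slackness gives
$$\theta_{ki}>0\ \Rightarrow\ z_k\tau_{ki}\le z_l\tau_{li},\qquad u_k>0\ \Rightarrow\ z_k=\delta, \tag{11}$$
and likewise for $(\theta^0,u^0,z^0)$.

*Step 1: the difference has no cycles.* Call a nonzero vector a *circulation* if it satisfies the homogeneous equations of (5) and each of its nonzero entries has the sign of the corresponding entry of $(\theta-\theta^0,u-u^0)$.

No circulation exists. Indeed, a small multiple of one could be added to $(\theta^0,u^0)$ and subtracted from $(\theta,u)$ without losing feasibility. Optimality of both solutions would force its cost to be zero. The subtraction would then give a closer optimum.

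Draw an arc $k\to i$ when $\theta_{ki}<\theta^0_{ki}$, and an arc $i\to k$ when $\theta_{ki}>\theta^0_{ki}$, for $k\in[K]$. For consecutive arcs $k\to i\to l$, (11) gives
$$\frac{z^0_k}{z^0_l}\le\frac{\tau_{li}}{\tau_{ki}}\le\frac{z_k}{z_l}. \tag{12}$$
Around a directed cycle, the ratios $\tau_{li}/\tau_{ki}$ would thus multiply to 1. Moving suitable fractions of its jobs along the cycle would leave all loads unchanged, which gives a circulation. So the digraph is acyclic.

*Step 2: little load moves.* At each vertex, the difference of the two solutions balances inflow and outflow, once changes in capacity, idle time and dropped fraction are included. Since the digraph is acyclic, repeatedly removing a path with as much flow as possible decomposes the difference into paths.

A path starts with a capacity decrease, an idle increase, or a decrease of a dropped fraction. It ends with a capacity increase, an idle decrease, or an increase of a dropped fraction. It may consist of a single InP. At least one end is a capacity change, since otherwise the path is a circulation.

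A path carries some number of slots at each InP it visits. Along $k\to i\to l$ this number is multiplied by $\tau_{li}/\tau_{ki}\in[1/\beta,\beta]$. So the numbers at any two InPs of a path differ by a factor of at most $\beta^{K-1}$.

In a fully connected network, (11) gives $z_k\le\beta z_l$ for all $k,l$, because each InP has positive capacity and so either idles or carries a job. The same holds for $z^0$. Multiplying (12) along the path then bounds the factor by $\beta$. In both cases the factor is at most $\kappa$.

The capacity changes total at most $KR$, so the paths through any InP carry at most $\kappa KR=M$ slots there. Therefore
$$\sum_i\tau_{ki}(\theta^0_{ki}-\theta_{ki})^+\le M\qquad\text{and}\qquad u_k\ge(u^0_k-M)^+. \tag{13}$$

*Step 3: the jobs of the plan need not move.* Write the change in each job as moves of fractions from options that decrease to options that increase, where the options are $0,1,\dots,K$. Suppose a move takes load $b$ of a job $i\in S_k$ from $k$ to $l$.

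Since $S_k$ is nonempty, $E_{kl}$ has load at least $M$. By (13), all other moves out of $k$ total at most $M-b$. So load at least $b$ of $E_{kl}$ is still at $k$. Cancel the move, and instead move load $b$ of $E_{kl}$ from $k$ to $l$.

The load at $k$ and the total moved out of $k$ are unchanged. Every $i'\in E_{kl}$ has $\tau_{li'}/\tau_{ki'}\le\tau_{li}/\tau_{ki}$. So the load arriving at $l$ does not increase, and for $l=0$ the loss does not increase. Any freed capacity is added to $u_l$.

After all such moves have been replaced, the solution still minimizes the loss at $c$. It keeps every job of $S_k$ wholly at $k$ and has $u_k\ge v_k$. ∎

## C Proof of Theorem 2

We use the following *restriction property*. Suppose an optimal solution of $\mathrm{LP}(J,c)$ contains a plan with packet set $S$ and length vector $\ell$. Removing the plan from that solution, or adding it to any solution of $\mathrm{LP}(J\setminus S,c-\ell)$, preserves feasibility and loss. The two programs therefore have the same value, and both operations preserve optimality.

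Let $t_0=T$ and $t_{p+1}=\lfloor t_p/4\rfloor$, and let $P$ be the first index with $t_P\le t_*$. Stages $0,\dots,P-1$ are regular, and stage $P$ is the closing stage. Let $J_p$ be the undelivered set at the start of stage $p$, and let $L_p=L(t_p\mathbf 1,J_p)$.

A regular stage $p$ is *good* if the deviation of every InP within the stage stays at most $\rho(t_p)$ in absolute value. By Lemma 4, whatever the past, the stage is bad with probability at most
$$2Ke^{-\Lambda(t_p)}\le\frac{0.02\eta}{Kt_p^2}.$$
Let $\mathcal G_p$ be the event that all stages before $p$ are good.

The *open plan* assigns the remaining packets of each open job to its InP, with no idle allowance. We maintain this invariant:

> On $\mathcal G_p$ with $p\ge1$, the open plan is $2\rho(t_{p-1})$-secure at $(J_p,t_p\mathbf 1)$.

For $p=0$ the open plan is empty, and hence secure with any radius.

**Regular stages.** Fix $p<P$ and a history in $\mathcal G_p$. Write $t=t_p$ and $\rho=\rho(t)\ge1$. The open plan is $3\rho$-secure, because $\rho(t_p)\le\rho(t_{p-1})/2$ for $p\geq 1$. By (6), $3\rho<t-\tau$, so Lemma 2 applies. By the restriction property, the union of the open plan and the reserve plan is $3\rho$-secure at $(J_p,t\mathbf 1)$.

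By (6), we have $7\kappa K^2\rho\le t/8$ and $2K\tau+2\le t/8$. So the length of this combined plan at each InP exceeds
$$t-6\kappa K^2\rho-2K\tau-1\ \ge\ \tfrac34t+1+\rho\ >\ t-t_{p+1}+\rho. \tag{14}$$

Consider any state $(n,J)$ of the stage at which all deviations are at most $\rho$ in absolute value. Let $b_k$ be the load delivered plus the slots idled by InP $k$ in the stage so far. Then $|b_k-(t-n_k)|\le\rho$. By (14), no InP has exhausted its plan. So the next action of the stage, if there is one, belongs to the unexecuted part of the plan.

That part is $2\rho$-secure at $(J,n)$. Indeed, if $c\ge0$ is within $2\rho$ of $n$, then $c+b$ is within $3\rho$ of $t\mathbf 1$. Take an optimum at $c+b$ that contains the whole plan, and remove the executed part. Applied at the end of a good stage, this proves the invariant for $p+1$.

Now let InP $k$ act in such a state. Apply Lemma 3 to $(n-e_k,J)$. A typical tree is optimal at some $c$ within $\rho+1\le2\rho$ of $n$. By security, some optimum at $c$ has $a_{kj}>0$ for the attempted packet $j$, or $u_k>0$ if the InP idles. By complementary slackness, the reduced cost of the action is zero for this tree. The waste (4) is thus at most $0.12\eta/(Kt^2)$.

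The stage has at most $Kt$ steps, and even in a bad stage each wastes at most 1. Hence
$$\mathbb E[L_{p+1}-L_p\mid\text{history}]\le0.14\,\eta/t_p. \tag{15}$$

We also need a crude bound. The set $D_{\rm RR}$ is contained in the union of $J_{p+1}$ and the at most $K$ jobs that are open at the start of stage $p+1$. Each job has at most $\tau$ packets. By (1) and (3), on every history,
$$g(D_{\rm RR})\le g(J_{p+1})+K\tau\le L_{p+1}+K(t_{p+1}+\tau)\le L_{p+1}+Kt_p. \tag{16}$$

**Closing stage.** Write $t=t_P$. The capacities $(t+\rho_*)\mathbf 1-o$ are nonnegative, since $o=0$ if $P=0$ and $t\ge\tau$ otherwise. Let $D^*$ be the packets of the wholly dropped jobs.

Fix a history in $\mathcal G_P$. The open plan is $\rho_*$-secure, so by the restriction property $w(D^*)$ is at most the value of $\mathrm{LP}(J_P,(t+\rho_*)\mathbf 1)$.

Apply Lemma 3 with parameter $t_*$ to the state $(t\mathbf 1,J_P)$. The value of the program is nonincreasing in the capacities. So every typical tree has $w(D(B))\ge w(D^*)$, and hence $g(D(B))\ge g(D^*)$. Every tree of positive mass has $|J_P\setminus D(B)|\le Kt$, and hence $g(D(B))\ge g(D^*)-Kt_*$. Therefore
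$$g(D^*)\le L_P+0.12\,\eta .$$

Each InP receives load at most $t+\rho_*+\tau$. If it does not finish, it makes $t+\Delta\le4t_*$ attempts and its deviation is at most $-2\rho_*$. By Lemma 4, some InP fails to finish with probability at most $2Ke^{-\Lambda(t_*)}$.

If all InPs finish, then $D_{\rm RR}=D^*$. Otherwise $D_{\rm RR}$ has at most $K(t+\rho_*+2\tau)\le2Kt_*$ further packets. Since $4K^2t_*e^{-\Lambda(t_*)}\le0.04\eta$, we get
$$\mathbb E[g(D_{\rm RR})-L_P\mid\text{history}]\le0.16\,\eta. \tag{17}$$

**Summation.** Telescoping up to the first bad stage gives
$$g(D_{\rm RR})-L_0=\sum_{p<P}\mathbb 1_{\mathcal G_p}\Big[L_{p+1}-L_p+\mathbb 1_{\{p\text{ bad}\}}\big(g(D_{\rm RR})-L_{p+1}\big)\Big]+\mathbb 1_{\mathcal G_P}\big(g(D_{\rm RR})-L_P\big).$$
By (15), (16) and (17), the expectation is at most $0.16\eta\,(1+\sum_{p<P}1/t_p)$. This is at most $\eta$, because the values $t_p>32$ decrease by a factor of at least 4.

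**Size of $\Delta$.** Let $\Lambda_0=\ln(2K\kappa\tau/(r\eta))$. For a large absolute constant $C$, the value $t=\lceil C(K\tau+\kappa^2K^4\Lambda_0/r)\rceil$ satisfies (6), because $\Lambda(t)\le3\ln C+O(\Lambda_0)$. So $t_*$ is at most this value and $\Lambda(t_*)=O(\Lambda_0)$. It follows that
$$\rho_*=O\big(\sqrt{K\tau\Lambda_0/r}+\kappa K^2\Lambda_0/r\big).$$
The arithmetic-geometric mean inequality gives $3\rho_*\le\tau+O(\kappa K^2\Lambda_0/r)$, as required. ∎

## D Proof of Theorem 3

**Part 1.** In any frame, label the first $m_f$ successes of flow $f$ as its head packets and the later ones as its single-packet jobs. Then $\omega\cdot Y$ is at most the delivered weight. Theorem 1 gives $\mathbb EY\in\mathcal U(T)$.

This set is closed and convex. So the time averages of $\mathbb EY$ over the frames have a limit point $(q^*,\mu^*)\in\mathcal U(T)$, and $q^*\ge q$. A queue is at least its total arrivals minus its total service, so $\mathbb EQ_f(s)=o(s)$ gives $\mu^*\ge\lambda$. Jensen's inequality and continuity give $\varphi(\mu^*)\ge\varphi^*$.

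**Part 2.** By (3), $U_\omega(T)\le KT$. Taking $\omega$ to be a unit vector gives $\mu^*_f\le KT$, so $\nu^*=(q,\mu^*)$ lies in $\mathcal A$.

Under RR, $\omega\cdot Y$ is at least the weight of the completed jobs. By Theorem 2,
$$\mathbb E[\omega\cdot Y]\ge U_\omega(T)-\eta\ge\omega\cdot\nu^*-\eta .$$
For the analysis, continue the simulation for all $N$ rounds. Then
$$\mathbb E[Z_s\cdot Y_s\mid Z_s]\ge Z_s\cdot\nu^*-\eta\|Z_s\|_1 .$$

We use three further bounds.

- Each flow has at most $2KT$ packets, so $\|\nu_s-Y_s\|_2^2\le W$.
- We have $\|Z_s\|_1\le2NFKT$, so $2\eta\|Z_s\|_1\le W$.
- The choice of $\nu_s$ gives $Z_s\cdot(\nu_s-\nu^*)\le V(\varphi(\nu_s)-\varphi(\nu^*))$.

Together they give
$$\mathbb E\big[\|Z_{s+1}\|_2^2-\|Z_s\|_2^2\big]\le2W+2V\big(\mathbb E\,\varphi(\nu_s)-\varphi(\nu^*)\big).$$
Let $\bar\nu=\frac1N\sum_s\mathbb E\nu_s\in\mathcal A$. Summing over $s$ and using concavity,
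$$0\le\mathbb E\|Z_{N+1}\|_2^2\le2NW+2NV\big(\varphi(\bar\nu)-\varphi(\nu^*)\big)\le4NV.$$
Hence $\varphi(\bar\nu)\ge\varphi(\mu^*)-\varepsilon$.

The recursion gives $Z_{N+1}\ge\sum_s(\nu_s-Y_s)$. The outcome of step 3 is distributed as $Y_{s^*}$, so its mean is
$$\frac1N\sum_s\mathbb EY_s\ \ge\ \bar\nu-\sqrt{4V/N}\,\mathbf 1\ \ge\ \bar\nu-\xi\mathbf 1 .$$

Step 4 is independent of the earlier steps and picks flow $f$ with probability $1/F$. By Markov's inequality, it then supplies $m_f$ successes on its own with probability at least $1/2$. Since $\xi\le(1-q_f)/(2F)$,
$$\mathbb P(\mu_f<m_f)\le(1-q_f+\xi)\Big(1-\frac1{2F}\Big)\le1-q_f .$$
Step 4 also adds at least $2/F>\xi$ to each $\mathbb E\mu_f$. So the mean service vector strictly exceeds the second block of $\bar\nu$, which is at least $\lambda$.

The frames are i.i.d., so the guarantees hold conditionally in every frame. The queues have bounded i.i.d. increments of negative mean, which gives $\mathbb EQ_f(s)=o(s)$. Since $\varphi$ is nondecreasing, the utility is at least $\varphi(\bar\nu)\ge\varphi(\mu^*)-\varepsilon$.

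Finally, the frame length is $T+\Delta+\lceil2\tau\rceil$. Substituting $\eta=1/N$ and $\tau\le KT/r$ into the logarithm of Theorem 2 gives the stated bound. ∎

## E Lower Bounds

### E.1 Proof of Proposition 1

The total load is $2T$, which equals the total capacity, so the fluid loss is zero.

Since all links have the same success probability, we may draw one fair coin for each InP and slot. Let $X$ and $X'$ be the numbers of heads at the two InPs. Every policy loses at least $(T-X-X')^+$. This is attained by serving two distinct undelivered packets while possible, and then sending the last packet from both InPs. By the central limit theorem and uniform integrability, the mean is $(1+o(1))\sqrt{T/(4\pi)}$.

A partition into $n$ and $T-n$ packets loses at least $\mathbb E(n-X)^++\mathbb E(T-n-X')^+$. By convexity, this is at least
$$2\,\mathbb E(T/2-X)^+=(1+o(1))\sqrt{T/(2\pi)}.$$

Suppose InP $k$ activates flow $f$ in slot $s$ with a fixed probability $p_{kfs}$, independently across InPs and slots. Put $P_f=\sum_{k,s}p_{kfs}$. Flow $f$ is missed with probability $\prod_{k,s}(1-p_{kfs}/2)\ge2^{-P_f}$. Since $\sum_fP_f\le2T$, Jensen's inequality gives an expected loss of at least $T/4$. ∎

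### E.2 Proof of Proposition 2

We reduce from Exact Cover by 3-Sets, which is NP-complete [15]. The elements of the universe are the $K$ InPs. Put $T=\lceil100K^C\rceil$. Each of the distinct triples becomes a job of $3T$ packets of weight 1, with perfect links to its three InPs and no other links.

Then $\tau=3T$, so the extended frame is shorter than $6T/5$. Two intersecting triples have $6T$ packets and at most five InPs, so they cannot both be completed. The completed jobs are therefore always disjoint triples.

If an exact cover exists, then $\mathrm{OPT}=KT$. Completed weights are multiples of $3T$, so a weight of at least $KT-1$ requires $K/3$ completed jobs. If no exact cover exists, fewer than $K/3$ jobs are completed. The links are deterministic, so simulating the policy decides the instance in polynomial time. ∎
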